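# A short proof of the ergodic convergence rate for preconditioned Douglas-Rachford iterations

Claude

*Autonomous unpublished manuscript*

**Abstract** The preconditioned Douglas-Rachford iteration (PDR) of Bredies and Sun is considered for convex-concave saddle-point problems with bilinear coupling in Hilbert space. A short, self-contained proof is given of their ergodic $\mathcal O(1/k)$ estimate for primal-dual gaps restricted to bounded sets that contain a saddle point. The constant and the assumptions are unchanged: the step size is any positive number, and the self-adjoint preconditioners satisfy $N_1,N_2\ge I$. Once the iteration is centered at the point used to test the gap, the one-step estimate reduces to the expansion of a single scalar product. The argument also allows the factor $1/k$ to be replaced by $1/(k+1)$, which is optimal in the worst case.

**Keywords** Preconditioned Douglas-Rachford iteration · Saddle-point problems · Restricted primal-dual gap · Ergodic convergence rate

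## 1 Introduction

This note concerns the speed at which preconditioned Douglas-Rachford iterations solve problems of the form

$$\min_{x\in\operatorname{dom}\mathcal F}\ \max_{y\in\operatorname{dom}\mathcal G}\ \mathcal L(x,y),\qquad \mathcal L(x,y)=\langle\mathcal Kx,y\rangle+\mathcal F(x)-\mathcal G(y).\tag{1}$$

Throughout, $X$ and $Y$ are real Hilbert spaces and $\mathcal K:X\to Y$ is bounded and linear. The functionals $\mathcal F:X\to(-\infty,\infty]$ and $\mathcal G:Y\to(-\infty,\infty]$ are proper, convex and lower semi-continuous.

The Douglas-Rachford method [10], applied to the monotone+skew splitting [6] of the optimality system of (1), solves a linear equation in every step. The PDR method of Bredies and Sun [3] replaces this solve by finitely many steps of a suitable linear iteration. The main theorem of their subsequent paper [2, Theorem 2] bounds the restricted primal-dual gaps of the ergodic PDR sequences by an explicit multiple of $1/k$. Our purpose is to simplify its proof.

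As usual for such rates, see [7], the theorem follows by summing a one-step estimate, and the work lies in obtaining that estimate. In [2], this takes two lemmas. The first is an identity for scalar products of the iterates. The second introduces a comparison point and regroups the resulting primal and dual coupling terms, using the iteration once more. We subtract the comparison point from the iteration before forming any scalar product. The linear step keeps its form under this substitution, and the proximal step yields a subgradient of precisely the function to be estimated. One scalar product then remains to be expanded, and its only coupling term vanishes by skew-symmetry.

We briefly relate this to other approaches. In [4], the rate is derived for the iteration with the two resolvents in the opposite order. The coupling terms are again tracked componentwise, and preconditioning is handled on an enlarged space by means of an operator square root. Davis [8] uses a skew operator on the product space, as we do, and derives gap estimates from a unifying scheme that includes Douglas-Rachford splitting in a positive definite metric. Lu and Yang [12] give a four-line proof for iterations that are proximal point methods, in a semi-definite metric, for the saddle subdifferential of a Lagrangian. The proximal point formulations of Douglas-Rachford methods in [3, 5], however, involve an auxiliary operator on a larger space. That route therefore requires constructing such a formulation and relating it to the gap of (1). The proof below needs none of these constructions.

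Its ingredients have precedents. The concluding summation is the standard one, as in [2, 7, 12]. The closest precedent for the centering is the work of Liu and Hu [11, Section 2.1], who use it for the unpreconditioned Douglas-Rachford method applied to the sum of a smooth and a non-smooth convex function. In our setting, the skew operator takes the place of their gradient, and the preconditioning term is unaffected because it involves only differences of iterates.

The note is arranged as follows. Section 2 describes the iteration, and Section 3 states and proves the theorem. Section 4 contains two supplements that the proof does not depend on: the optimal constant, and the variant for quadratic-linear $\mathcal F$. Section 5 concludes.

## 2 The Preconditioned Douglas-Rachford Iteration

Fix $\sigma>0$ and bounded self-adjoint operators $N_1$ on $X$ and $N_2$ on $Y$ with $N_1-I\ge0$ and $N_2-I\ge0$. From an arbitrary $u^0=(x^0,y^0,\bar x^0,\bar y^0)$, the general PDR method [2, (9) and (11)] generates $u^k=(x^k,y^k,\bar x^k,\bar y^k)$, $k\ge1$, by

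$$\left\{\begin{aligned}
N_1x^k&=(N_1-I)x^{k-1}+\bar x^{k-1}-\sigma\mathcal K^*y^k,\\
N_2y^k&=(N_2-I)y^{k-1}+\bar y^{k-1}+\sigma\mathcal Kx^k,\\
x^k_{\rm test}&=(I+\sigma\partial\mathcal F)^{-1}[2x^k-\bar x^{k-1}],&\bar x^k&=\bar x^{k-1}+x^k_{\rm test}-x^k,\\
y^k_{\rm test}&=(I+\sigma\partial\mathcal G)^{-1}[2y^k-\bar y^{k-1}],&\bar y^k&=\bar y^{k-1}+y^k_{\rm test}-y^k.
\end{aligned}\right.\tag{2}$$

We write $z=(x,y)$ for pairs in $X\times Y$, and likewise $\bar z$, $z_{\rm test}$, $z'$ and so on. Set

$$H(z)=\mathcal F(x)+\mathcal G(y),\qquad Sz=(\mathcal K^*y,-\mathcal Kx),\qquad Pz=\big((N_1-I)x,(N_2-I)y\big).$$

Then $H$ is convex, $P$ is self-adjoint and positive semi-definite, and $\langle Sz,z\rangle=0$ for all $z$. In this notation, (2) gives

$$\left\{\begin{aligned}
z^k-\bar z^{k-1}&=P(z^{k-1}-z^k)-\sigma Sz^k,\\
z^k_{\rm test}&=z^k+\bar z^k-\bar z^{k-1},\\
z^k-\bar z^k&\in\sigma\partial H(z^k_{\rm test}).
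\end{aligned}\right.\tag{3}$$

The inclusion is the definition of the resolvents, because $2z^k-\bar z^{k-1}-z^k_{\rm test}=z^k-\bar z^k$. In particular, $z^k_{\rm test}\in\operatorname{dom}H$.

The iteration is well defined. The linear step inverts $I+P+\sigma S$, which is bounded and coercive, hence invertible by the Lax-Milgram lemma. The resolvents of subdifferentials of proper, convex, lower semi-continuous functionals are single-valued and everywhere defined [1].

## 3 The Ergodic Convergence Rate

For $X_0\subset\operatorname{dom}\mathcal F$ and $Y_0\subset\operatorname{dom}\mathcal G$, the restricted primal-dual gap and the ergodic sequence are

$$\mathfrak G_{X_0\times Y_0}(z)=\sup_{z'\in X_0\times Y_0}\mathcal L(x,y')-\mathcal L(x',y),\qquad z^k_{\rm erg}=\frac1k\sum_{j=1}^kz^j_{\rm test}.$$

Vectors $u=(z,\bar z)$ are measured in the semi-norm $\|\cdot\|_{\mathcal M}$ induced by the positive semi-definite form

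$$\langle u_1,u_2\rangle_{\mathcal M}=\langle z_1,Pz_2\rangle+\langle\bar z_1,\bar z_2\rangle.$$

With a comparison point $z'$ we associate

$$u'=(z',z'+\sigma Sz')=(x',\,y',\,x'+\sigma\mathcal K^*y',\,y'-\sigma\mathcal Kx').$$

**Theorem 1** (Bredies and Sun [2, Theorem 2]) *Suppose that $X_0\subset\operatorname{dom}\mathcal F$ and $Y_0\subset\operatorname{dom}\mathcal G$ are bounded and that $\mathcal L$ has a saddle point in $X_0\times Y_0$. Then iteration (2) satisfies, for all $k\ge1$,*

$$0\le\mathfrak G_{X_0\times Y_0}(z^k_{\rm erg})\le\frac1k\Big[\sup_{z'\in X_0\times Y_0}\frac{\|u'-u^0\|^2_{\mathcal M}}{2\sigma}\Big]=\mathcal O(1/k).\tag{4}$$

For fixed $z'\in\operatorname{dom}H$, the quantity to be estimated is the convex function

$$\Phi(z)=\mathcal L(x,y')-\mathcal L(x',y)=H(z)-H(z')+\langle Sz',z-z'\rangle,\qquad z\in\operatorname{dom}H,\tag{5}$$

where the second equality uses $\langle Sz',z'\rangle=0$. One lemma suffices.

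**Lemma 1** *For $z'\in\operatorname{dom}H$, the differences $e^k=u^k-u'$ satisfy*

$$\sigma\Phi(z^k_{\rm test})\le\langle e^k,e^{k-1}-e^k\rangle_{\mathcal M}\qquad\text{for all }k\ge1.\tag{6}$$

*Proof* Write $e^k=(a^k,b^k)$, so that $z^k=z'+a^k$ and $\bar z^k=z'+\sigma Sz'+b^k$. Substituting this into (3) gives

$$\left\{\begin{aligned}
a^k-b^{k-1}&=P(a^{k-1}-a^k)-\sigma Sa^k,\\
z^k_{\rm test}-z'&=a^k+b^k-b^{k-1},\\
a^k-b^k&\in\sigma\partial H(z^k_{\rm test})+\sigma Sz'.
\end{aligned}\right.\tag{7}$$

By (5) and the third line, $a^k-b^k$ is a subgradient of $\sigma\Phi$ at $z^k_{\rm test}$. Since $\Phi(z')=0$, the subgradient inequality and the second line yield

$$\begin{aligned}
\sigma\Phi(z^k_{\rm test})&\le\langle a^k-b^k,\ a^k+b^k-b^{k-1}\rangle\\
&=\langle a^k,a^k-b^{k-1}\rangle+\langle b^k,b^{k-1}-b^k\rangle\\
&=\langle a^k,P(a^{k-1}-a^k)\rangle+\langle b^k,b^{k-1}-b^k\rangle.
\end{aligned}$$

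The last step uses the first line of (7) and $\langle a^k,Sa^k\rangle=0$. This is (6). □

*Remark 1* The substitution also explains the vector $u'$ in the theorem. It is the only vector with first component $z'$ that, taken as a constant sequence, solves the first line of (3). Subtracting it therefore leaves that line unchanged. For $z'=0$, the two equalities in the last display amount to [2, Lemma 1]. Centering makes the same expansion serve for every $z'$, which removes the further computation in [2, Lemma 2].

*Proof of Theorem 1* Let $z'\in X_0\times Y_0$. Convexity of $\Phi$, Lemma 1 and the inequality $2\langle e^j,e^{j-1}\rangle_{\mathcal M}\le\|e^j\|_{\mathcal M}^2+\|e^{j-1}\|_{\mathcal M}^2$ give

$$\sigma k\,\Phi(z^k_{\rm erg})\le\sum_{j=1}^k\langle e^j,e^{j-1}-e^j\rangle_{\mathcal M}\le\frac12\sum_{j=1}^k\big(\|e^{j-1}\|^2_{\mathcal M}-\|e^j\|^2_{\mathcal M}\big)\le\frac12\|u^0-u'\|^2_{\mathcal M}.\tag{8}$$

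The upper bound in (4) follows by passing to the supremum over $z'$. That supremum is finite because $z'\mapsto u'$ and $P$ are bounded linear maps. Finally, if $z'$ is a saddle point, then $\mathcal L(x,y')\ge\mathcal L(x',y')\ge\mathcal L(x',y)$ for all $z\in\operatorname{dom}H$, which gives the lower bound. □

## 4 Two Supplements

### 4.1 The Optimal Constant

Retaining the squares discarded in (8) gives the exact worst case. Sharp ergodic bounds of this kind were obtained by Gu and Yang [9] for the relaxed proximal point method, and by Nguyen, Suh, Jiang and Ma [13] for Douglas-Rachford splitting of two convex functions. The example below is essentially the one in [13].

**Proposition 1** *Under the assumptions of Theorem 1, estimate (4) holds with $1/(k+1)$ in place of $1/k$. For every $k\ge1$ and $\sigma>0$, there is an instance with $N_1=N_2=I$ in which this bound is positive and attained.*

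*Proof* Expanding the squares shows that

$$2\sum_{j=1}^k\langle e^j,e^{j-1}-e^j\rangle_{\mathcal M}=\|e^0\|^2_{\mathcal M}-\Big(\|e^k\|^2_{\mathcal M}+\sum_{j=1}^k\|e^{j-1}-e^j\|^2_{\mathcal M}\Big).$$

The $k+1$ vectors in the parentheses add up to $e^0$. By the Cauchy-Schwarz inequality, their squared semi-norms add up to at least $\|e^0\|_{\mathcal M}^2/(k+1)$. The first inequality in (8) thus gives

$$\Phi(z^k_{\rm erg})\le\frac{\|e^0\|^2_{\mathcal M}}{2\sigma(k+1)},$$

and the first claim follows.

For the second claim, take $X=Y=\mathbf R$, $\mathcal K=0$, $\mathcal F=|\cdot|$, $\mathcal G=0$, $N_1=N_2=I$ and $X_0=Y_0=\{0\}$. The origin is a saddle point. Starting from $u^0=(0,0,(k+1)\sigma,0)$, iteration (2) produces $x^j_{\rm test}=\bar x^j=(k+1-j)\sigma$ for $1\le j\le k$. The gap is therefore $x^k_{\rm erg}=(k+1)\sigma/2$, which equals $\|u^0\|^2_{\mathcal M}/(2\sigma(k+1))$. □

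### 4.2 The Quadratic-Linear Case

The imaging algorithms in [2] are based on two schemes. The first [2, Table 1], with preconditioner $M$, is (2) with $N_1=M-\sigma^2\mathcal K^*\mathcal K$ and $N_2=I$. The second, PDRQ [2, Table 2], has no variable $\bar x$, so we treat it separately.

Let $\mathcal F(x)=\frac12\langle Qx,x\rangle-\langle f_0,x\rangle$, where $f_0\in X$ and $Q$ is bounded, self-adjoint and positive semi-definite. Put $T=\sigma Q+\sigma^2\mathcal K^*\mathcal K$, and let $M$ be bounded, self-adjoint and boundedly invertible with $R=M-T\ge0$. PDRQ computes

$$x^k=x^{k-1}+M^{-1}\big(\sigma f_0-\sigma\mathcal K^*\bar y^{k-1}-Tx^{k-1}\big),\qquad y^k=\bar y^{k-1}+\sigma\mathcal Kx^k,\tag{9}$$

followed by $y^k_{\rm test}$ and $\bar y^k$ as in (2). We set $x^k_{\rm test}=x^k$.

**Proposition 2** *In this setting, for all $z'\in\operatorname{dom}H$ and $k\ge1$,*

$$\mathcal L(x^k_{\rm erg},y')-\mathcal L(x',y^k_{\rm erg})\le\frac{\langle R(x^0-x'),x^0-x'\rangle+\|\bar y^0-y'+\sigma\mathcal Kx'\|^2}{2\sigma(k+1)}.$$

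*Proof* Let $\xi^k=x^k-x'$, $\eta^k=y^k-y'$ and $\beta^k=\bar y^k-y'+\sigma\mathcal Kx'$. Rearranging (9) gives

$$\sigma\nabla\mathcal F(x^k)+\sigma\mathcal K^*y'=R(\xi^{k-1}-\xi^k)-\sigma\mathcal K^*\eta^k,\qquad\eta^k-\beta^{k-1}=\sigma\mathcal K\xi^k.$$

The $Y$-components of the last two lines of (7) remain valid. Hence the subgradient inequality yields

$$\begin{aligned}
\sigma\Phi(z^k_{\rm test})&\le\langle R(\xi^{k-1}-\xi^k)-\sigma\mathcal K^*\eta^k,\ \xi^k\rangle+\langle\eta^k-\beta^k,\ \eta^k+\beta^k-\beta^{k-1}\rangle\\
&=\langle\xi^k,R(\xi^{k-1}-\xi^k)\rangle+\langle\beta^k,\beta^{k-1}-\beta^k\rangle.
\end{aligned}$$

This is (6) for $e^k=(\xi^k,\beta^k)$, with $R$ in place of $P$. Convexity of $\Phi$ and the summation in the proof of Proposition 1 complete the argument. □

## 5 Discussion and Conclusions

After centering at the comparison point, the ergodic rate of [2] follows from one subgradient inequality, the expansion of one scalar product and the usual averaging. The proof uses the coupling operator only through the skew-symmetry of $S$, and the preconditioners only through the symmetry and semi-definiteness of $P$. It does not rely on a proximal point reformulation, an enlarged space or the convergence of the iterates. The one-step estimate obtained in this way is also strong enough to give the optimal worst-case constant.
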